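# Minimax Model Estimation in Continuous MDPs: The Price of Learning to Navigate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately an agent can learn an unknown Markov decision process (MDP) with continuous states and actions from a single trajectory, uniformly over all state–action pairs. In finite MDPs, having to learn how to reach each pair does not change the estimation rate. We show that in continuous MDPs it can. For $\beta$-Hölder kernels on a $d$-dimensional state–action space, with bounded densities and finite diameter, the minimax squared error is $T^{-2\beta/(2\beta+d+\Delta)}$ up to logarithmic factors. The navigation penalty $\Delta$ is explicit for every smoothness and dimension, and has four regimes. In one, a trajectory gives the same rate as a simulator. In another, no strategy improves on the exponent of random actions. We also determine, up to logarithmic factors, the budget needed to attain the allocation benchmark $C^\star/T$ of $\kappa$-Explorer, with its exact constant, at a given resolution. The algorithms run in polynomial time and need no resets, mixing assumptions or confidence sets over kernels.

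## 1 Introduction

A model that is to serve many later tasks must be accurate everywhere, including at states the system rarely visits. In active model estimation, an agent steers an unknown MDP so as to minimize the largest estimation error over state–action pairs (Tarbouriech et al., 2020). The control systems that motivate this problem have continuous states and actions, but its theory has mostly concerned finite or parametric models.

The agent has two things to learn: the transitions at each point, and how to get there. In finite MDPs, the second task does not affect the rate in the budget $T$ (Tarbouriech et al., 2021). Active identification of parametric systems likewise retains the parametric rate (Wagenmaker and Jamieson, 2020; Mania et al., 2022). For nonparametric dynamics, there are upper bounds for episodic exploration with Gaussian processes (Sukhija et al., 2023) and for the error along the observed trajectory (Ziemann et al., 2022). There are also regret bounds (Ortner and Ryabko, 2012; Maran et al., 2024), in which state and action dimensions can play different roles (Hu and Simchi-Levi, 2026). Regret and trajectory error discount regions that are rarely reached. Uniform error does not.

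The closest work is the $\kappa$-Explorer framework of Gu et al. (2026a,b). It compares the agent with the best stationary allocation of samples, whose largest variance is $C^\star/T$. In finite MDPs, under an occupancy floor $\eta$ and a stability assumption, the Bayesian version attains $\eta^{-1/\kappa}C^\star/T$ plus lower-order terms. Continuous systems are discretized for its experiments, and Gu et al. (2026a) leave continuous state spaces as an open direction.

Here we solve the problem for Hölder-smooth kernels with bounded densities. As $T$ grows, the estimator needs samples from ever smaller regions, and the actions that lead into a small region can form a very narrow set. The cost of navigation therefore grows with $T$, and it can exceed the cost of estimation. We find this cost up to logarithmic factors. From it we obtain the minimax estimation rate, and we also identify the resolutions at which $C^\star/T$ is attainable. We know of no earlier minimax rate for uniform nonparametric model estimation in which the agent must learn to navigate.

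Section 2 sets up the problem. Section 3 gives the algorithms and guarantees, and Section 4 works out examples. Section 5 presents the analysis, with full proofs in the appendices.

## 2 Problem Formulation

Let $\mathcal S=[0,1]^n$ and $\mathcal A=[0,1]^k$, with $n,k\ge1$. Put $\mathcal Z=\mathcal S\times\mathcal A$ and $d=n+k$. Distances on $\mathcal Z$ are in the sup norm, and $|E|$ is Lebesgue measure. A *mesh* is a number $h\in\{1,\frac12,\frac14,\dots\}$, and the *$h$-cells* are the dyadic cubes of side $h$.

The agent starts at a fixed state $s_0$ and makes $T\ge3$ transitions. At time $t$ it chooses $a_t$ from the history and observes $s_{t+1}\sim P(\cdot\mid z_t)$, where $z_t=(s_t,a_t)$. We write $Pf(z)=\int f(s')P(ds'\mid z)$.

Fix $\beta>0$, $q\in[1,\infty]$ with conjugate exponent $q'$, and $B,L,D\ge1$. The class $\mathcal P$ consists of the kernels satisfying three assumptions.

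**Assumption 1 (Bounded density).** Each $P(\cdot\mid z)$ has a density $p(\cdot\mid z)\le B$.

**Assumption 2 (Smoothness).** For every $f$ with $\|f\|_{q'}\le1$ and every $z_0\in\mathcal Z$, there is a polynomial $\Pi$ of degree less than $\beta$ such that $|Pf(z)-\Pi(z)|\le L\|z-z_0\|^\beta$ on $\mathcal Z$.

**Assumption 3 (Finite diameter).** For every Borel $E\subset\mathcal S$ with $|E|>0$, some policy has $\mathbb E\,\tau_E\le D/|E|$ from every initial state, where $\tau_E=\min\{t\ge1:s_t\in E\}$.

Assumption 2 holds when $z\mapsto p(\cdot\mid z)$ is $\beta$-Hölder as a map into $L^q$. The case $q=1$ is smoothness in total variation, as in Ortner and Ryabko (2012) and Maran et al. (2024). The case $q=\infty$ is pointwise smoothness of the density. Assumption 3 is the counterpart of a communicating MDP. It asks only that good policies exist.

Let $\varphi$ be a known measurable map from $\mathcal S$ into the unit ball of a separable Hilbert space. The agent estimates $F=P\varphi$, with risk
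$$
R_T:=\sup_{z\in\mathcal Z}\mathbb E\,\|\widehat F_T(z)-F(z)\|^2 .
$$
The *intrinsic complexity* at $z$ is $c^\star(z):=P\|\varphi\|^2(z)-\|F(z)\|^2\in[0,1]$.

**Remark.** On a finite space with one-hot $\varphi$, these are the squared $\ell_2$ risk and the intrinsic complexity of Gu et al. (2026b). With $\varphi(s)=s/\sqrt n$, the target is the mean next state, up to scale. With a kernel feature map, the loss is the squared maximum mean discrepancy.

To measure the allocation itself, let $N_T(Q)$ count the times $t<T$ with $z_t\in Q$. Let $\mathcal D^{(P)}$ be the set of probability measures $\mu$ on $\mathcal Z$ whose state marginal is $\int P(\cdot\mid z)\mu(dz)$. When $c^\star>0$, define
$$
M_T(h):=\max_{h\text{-cells }Q\subset\mathcal Z}\frac{\int_Q c^\star}{N_T(Q)},
\qquad
C^\star:=\inf_{\mu\in\mathcal D^{(P)}}\ \sup_{|Q|>0}\frac{\int_Q c^\star}{\mu(Q)},
$$
where the supremum is over Borel sets. Thus $h^{-d}M_T(h)$ is the largest ratio of a cell's average complexity to its sample count. It plays the role of the maximum posterior variance.

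We write $\mathrm{poly}$ for a suitable quantity of size at most $c(BDL\log T)^c$, with $c$ depending only on $(\beta,n,k)$. For $x\in(0,1)$, $\mathrm{poly}_x$ may also contain a factor $x^{-c}$. Throughout, $\iota:=10\log T$.

## 3 Persistent Explorer

The results depend on the smoothness norm through
$$
\lambda:=\frac{n}{q\beta}.
$$
The probability of entering an $h$-cell can change by an amount comparable to the cell's volume when $z$ moves by about $h^\lambda$. Sampling at resolution $h$ can therefore require steering at resolution $h^\lambda$.

### 3.1 Algorithm

Persistent Explorer takes the class parameters, a mesh $h$, and a list of $m$ actions to be tried in each $h$-cell of $\mathcal S$.

**Restarts.** A short pilot phase builds a routine $\mathsf{Restart}$. From any state, it drives the system to an almost exact draw from one fixed, well-spread distribution (Lemma 6).

**Persistent Search.** The agent uses a second mesh $w=h^\lambda/\mathrm{poly}$, specified in Section 5.2. Put
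$$
S:=w^{-n},\qquad A:=w^{-k},\qquad \Phi:=m+A+\min\{mA,\sqrt{mSA}\}. \tag{1}
$$
Each $w$-cell of states holds a random action. It keeps that action until the action misses the target $\ell$ times in a row. Such rules go back to Robbins (1956), and related ones are used for bandits with infinitely many arms (Berry et al., 1997).

> **Algorithm 1: Persistent Explorer**
>
> 1. Build $\mathsf{Restart}$, and set $\zeta=1/(4BD)$.
> 2. While some $h$-cell has an unfinished list, run the following round.
>    - Let $E$ be the union of the unfinished cells. Set $\ell=\lceil 2\iota/(\zeta|E|)\rceil$ and $N=\lceil\Lambda\Phi/|E|\rceil$, with $\Lambda=\mathrm{poly}$ as in Lemma 7.
>    - Give each $w$-cell of $\mathcal S$ a fresh uniform action.
>    - Run $N$ trials. In each, call $\mathsf{Restart}$ and play the action held by the current $w$-cell. The trial is a *hit* if the next state is in $E$.
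>    - After a hit in a cell whose list is still unfinished, play its next listed action and record the transition.
>    - If $mA\le S$, redraw a held action after every use. Otherwise, redraw it when it has missed $\ell$ times in a row.

**Estimation.** Choose the lists so that every $h$-cell $Q$ of $\mathcal Z$ receives $m_0=\lceil h^{-2\beta}\rceil$ recorded transitions. Thus $m=m_0h^{-k}$. Let $Y_Q$ be the average of $\varphi$ over their successors. The estimate $\widehat F_T(z)$ is a combination of nearby $Y_Q$, with weights that reproduce polynomials (Appendix E).

**Balancing.** A second algorithm, Balanced Explorer, targets the constant $C^\star$. At each step it either *samples*, by drawing an action proportionally to an estimate of $c^\star$, or *steers*, by playing an action of its choice. Exponential weights give larger sampling rewards to state cells that lag behind, and fitted value iteration plans for these rewards. Section 5.4 gives the details.

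### 3.2 Main Guarantees

All lower bounds over $\mathcal P$ assume that $B\ge2$, $D\ge2^{n+4}$, and $\varphi$ is not almost everywhere constant. Their constants $c>0$ depend only on $(\beta,n,k,\varphi)$. With $\omega:=2\beta+k$, define the *navigation penalty*
$$
\Delta:=\max\Bigl\{0,\ \lambda k-\omega,\ \min\Bigl\{\lambda k,\ \frac{\lambda d-\omega}{2}\Bigr\}\Bigr\}.
$$

**Theorem 1 (Minimax rate).** *For all $\beta>0$, $q\in[1,\infty]$ and $n,k\ge1$, the following hold.*

*(a) Persistent Explorer, with a suitable $h$, satisfies*
$$
\sup_{P\in\mathcal P}\mathbb E\sup_{z}\|\widehat F_T(z)-F(z)\|^2\le \mathrm{poly}\cdot T^{-\frac{2\beta}{2\beta+d+\Delta}} .
$$

*(b) Every adaptive strategy and estimator satisfies*
$$
\sup_{P\in\mathcal P}R_T\ge c\,T^{-\frac{2\beta}{2\beta+d+\Delta}} .
$$

*(c) For Markov policies $\pi_t(\cdot\mid s)$ fixed in advance, (b) holds with $\lambda k$ in place of $\Delta$. Uniformly random actions attain this slower rate up to a factor $O(\log T)$.*

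Both (a) and (b) come from a sharp bound on the time needed to collect samples. Define
$$
\mathcal T(h,m):=h^{-n}\Bigl(\underbrace{m}_{\text{sampling}}+\underbrace{h^{-\lambda k}}_{\text{first entry}}+\underbrace{\min\bigl\{mh^{-\lambda k},\sqrt{mh^{-\lambda d}}\bigr\}}_{\text{learning to return}}\Bigr).
$$

**Theorem 2 (Sample collection).** *If $T\ge\mathrm{poly}\cdot\mathcal T(h,m)$, then for every $P\in\mathcal P$, Algorithm 1 finishes within $T$ steps with probability at least $1-1/T$.*

*Conversely, let $h\le1/4$ and $T\le c\,\mathcal T(h,m)$. For every strategy there is a $P\in\mathcal P$ under which, with probability at least $1/2$, some $h$-cell of $\mathcal S$ is visited fewer than $m$ times.*

The three terms have a simple explanation. Suppose a target cell can be entered from each of $S$ state cells, but through only one of $A$ action cells in each. Put $x=Th^n$.

- An agent who knows the entrances gets about $x$ visits.
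- Random search gets about $x/A$ visits, so the first one requires $x\gtrsim A$.
- Those visits reveal about $x/A$ of the $S$ entrances. Replaying them gives about $x^2/(SA)$ visits.

Estimation needs $m\asymp h^{-\omega}$, which gives four regimes.

| Regime | Condition | $\Delta$ | Meaning |
|---|---|---|---|
| I | $\omega\ge\lambda d$ | $0$ | The regression rate of Stone (1982) is attained |
| II | $\lambda\lvert n-k\rvert\le\omega<\lambda d$ | $(\lambda d-\omega)/2$ | Only a fraction of the entrances is learned |
| III | $\omega<\lambda(n-k)$ | $\lambda k$ | Random actions have the optimal exponent |
| IV | $\omega<\lambda(k-n)$ | $\lambda k-\omega$ | The first entry dominates |

The penalty is caused by ignorance of the dynamics. In every kernel used for the lower bounds, some stationary policy covers $\mathcal Z$ with density at least $2^{-n-5}$.

**Theorem 3 (Allocation benchmark).**

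*(a) Let $\varepsilon\in(0,1)$, and let $P\in\mathcal P$ satisfy $c^\star\ge\varepsilon$ and $C^\star\le1/\varepsilon$. If $T\ge\mathrm{poly}_\varepsilon\cdot(h^{-d}+h^{-n-\lambda d})$, then with probability at least $1-1/T$, Balanced Explorer achieves*
$$
M_T(h)\le(1+\varepsilon)\frac{C^\star}{T}.
$$

*(b) The constant is optimal on every instance. Fix $P\in\mathcal P$ with $c^\star>0$, a number $C<C^\star$, and meshes $h_T\to0$. For any strategies, even ones that know $P$, we have $\mathbb P(M_T(h_T)\le C/T)\to0$.*

*(c) The budget is necessary up to logarithmic factors. Suppose $T=o(h_T^{-d}+h_T^{-n-\lambda d})$. For any strategies there are kernels $P_T\in\mathcal P$ with $c^\star\ge c$ and $C^\star\le2^{n+5}$, and numbers $K_T\to\infty$, such that $M_T(h_T)\ge K_T/T$ with probability at least $1/2$.*

When $\omega>\lambda d$, part (a) applies at the estimation bandwidth $h\asymp T^{-1/(2\beta+d)}$, with $\varepsilon$ a small negative power of $T$. The benchmark is then attained asymptotically for every kernel with $c^\star>0$ and $C^\star<\infty$.

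## 4 Case Studies

The examples below are consequences of the theorems. We report no experiments.

### 4.1 Lipschitz Kernels

Take $\beta=q=1$, so that $\lambda=n$. The table lists the exponent $a$ in the rate $T^{-a}$.

| $(n,k)$ | Regime | Simulator | Best strategy | Random actions |
|---|---|---|---|---|
| $(1,1)$ | I | $1/2$ | $1/2$ | $2/5$ |
| $(2,1)$ | II | $2/5$ | $4/13$ | $2/7$ |
| $(4,1)$ | III | $2/7$ | $2/11$ | $2/11$ |
| $(2,8)$ | IV | $1/6$ | $1/9$ | $1/14$ |

The three worst-case rates already differ in the dimensions of a pendulum, $(n,k)=(2,1)$.

### 4.2 Smooth Additive Noise

Let $s_{t+1}=f(s_t,a_t)+\xi_t\pmod 1$, where $f$ is $\beta$-Hölder and the independent noise has a smooth positive periodic density. Assumption 2 holds with $q=\infty$, so $\lambda=\Delta=0$ in every dimension. For nonconstant $\varphi$, the benchmark is attained to any fixed accuracy as soon as the budget allows polylogarithmically many samples per cell.

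## 5 Theoretical Analysis

The analysis has four parts. We reduce navigation to a one-step problem, solve that problem, show that the solution cannot be improved, and then treat the exact constant.

### 5.1 Reduction to One Step

Put $\alpha:=\min\{\beta,1\}$.

**Lemma 4 (Regularity).** *There is $L'=c_0(\beta,d)(B+L)\ge1$ such that:*

*(a) $|Pf(z)-Pf(z')|\le L'\|f\|_\infty\|z-z'\|^\alpha$ for every bounded $f$.*

*(b) $|Pf(z)-Pf(z')|\le L'\|f\|_1(\|z-z'\|/h^\lambda)^\alpha$ if $f$ is constant on $h$-cells and $\|z-z'\|\le h^\lambda$.*

The next lemma shows that every target, however small, can be entered from a set of states whose volume is bounded below. Only the last step of a journey needs fine control.

**Lemma 5 (Last step).** *For Borel $E$ with $|E|>0$, the set $W_E:=\{s:\max_aP(E\mid s,a)\ge\zeta|E|\}$ has volume at least $\zeta/B$.*

**Lemma 6 (Simulated restarts).** *Let $\gamma\in(0,1)$. With high probability, a pilot phase of $\mathrm{poly}_\gamma$ steps yields a routine $\mathsf{Restart}$ lasting at most $\mathrm{poly}_\gamma$ steps, for which some law $\nu$ satisfies:*

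*(a) From every state, the routine's final state has law within $e^{-\iota}$ of $\nu$ in total variation.*

*(b) $\nu(W)\ge\theta$ whenever $|W|\ge\gamma$, where $\theta=1/\mathrm{poly}_\gamma$ is known.*

The pilot adapts the known-state method of Kearns and Singh (2002) and Kakade et al. (2003). Lemmas 4–6 are proved in Appendices A and B.

Our algorithms ignore the observations made inside calls to $\mathsf{Restart}$. By coupling, we may therefore treat the outputs of the at most $T$ calls as independent draws from $\nu$, at a cost $Te^{-\iota}$ in probability.

Call a $w$-cell $i\subset\mathcal S$ *heavy* if $\nu(i)\ge\theta w^n$. The union of the other cells has $\nu$-measure less than $\theta$. By (b), it has volume less than $\gamma$.

### 5.2 Search Analysis

For Algorithm 1, take $\gamma=\zeta/(2B)$, and let $w$ be the largest mesh with $L'(w/h^\lambda)^\alpha\le\zeta/2$.

**Lemma 7 (Persistent search).** *With $\Lambda=384\,\iota^3/(\gamma\theta\zeta)$, each round of Algorithm 1 has at least $m$ hits with high probability.*

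The proof is in Appendix C. The hits need not be evenly spread over $E$. A potential argument in Appendix E shows that this costs only a logarithmic factor.

### 5.3 A Hidden Cell

Let $h\le1/4$. By reflecting coordinates, assume $s_0\notin[0,1/4]^n$. Put $U=[0,h)^n$ and $u=h^n$.

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that is compactly supported in $(-\frac12,\frac12)^d$ and equals one on $[-\frac14,\frac14]^d$. Let $\psi_Q$ be its copy rescaled to a cell $Q$. For a sum of such copies over distinct $\rho$-cells, the Taylor polynomial of degree $\lceil\beta\rceil-1$ at $z_0$ has error at most $c_\psi\rho^{-\beta}\|z-z_0\|^\beta$, for a constant $c_\psi\ge1$.

In the lower bounds, $w$ is the smallest mesh with $w^\beta\ge6c_\psi u^{1/q}$, and $S,A,\Phi$ are given by (1). Assign an action $w$-cell $j_i$ to each state $w$-cell $i$, and define
$$
g:=\sum_i\psi_{i\times j_i},\qquad
p_{\mathbf j}(s'\mid z):=g(z)\mathbf 1_U(s')+\frac{1-ug(z)}{1-u}\mathbf 1_{U^c}(s'). \tag{2}
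$$
If no such mesh exists, take $w=1$ and $g\equiv1$. In either case $w=O(h^\lambda)$, so $\Phi\ge c\,h^n\mathcal T(h,m)$.

**Lemma 8 (Hidden cell).** *Draw the $j_i$ independently and uniformly. Let $Y$ count the visits to $U$ up to time $T$, and put $x=Tu$. For every strategy,*
$$
\mathbb EY\le\frac{4x}{A}\Bigl(1+\frac xS\Bigr),\qquad
\mathbb E\min\{Y,m\}\le\frac{24\,mx}{\Phi}.
$$
*For Markov policies fixed in advance, $\mathbb EY\le2x/A$.*

Appendix D proves the lemma and checks that these kernels belong to $\mathcal P$.

### 5.4 Attaining the Benchmark

Let $\eta:=\varepsilon^2/100$. Balanced Explorer first computes a function $\hat c$, constant on $h$-cells, with
$$
c^\star\le\hat c\le\min\{1,(1+\eta)c^\star\}. \tag{3}
$$
To *sample* at $s$ means to draw $a$ from the density $\sigma(a\mid s)\propto\hat c(s,a)$. By the definition of $C^\star$, some $\mu\in\mathcal D^{(P)}$ dominates $\vartheta\,\hat c(z)\,dz$, where $\vartheta:=1/((1+\eta)^2C^\star)\ge\varepsilon/2$.

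A *block* consists of a fixed action at time $0$, followed by decisions at times $1,\dots,H$. Sampling at a decision time $t$ earns $r(s_t)$, and steering earns nothing.

**Lemma 9 (Planning).** *There is $H=\mathrm{poly}_\varepsilon$ with the following property. Let $r\ge0$ be constant on $h$-cells, with $\int r(s)\hat c(s,a)\,ds\,da=1$. Using $\mathrm{poly}_\varepsilon\cdot h^{-n-\lambda d}$ steps, fitted value iteration finds, with high probability, a policy whose expected block reward is at least $(H+1)(\vartheta-2\eta)$ from every state.*

The proof is in Appendix F. The algorithm runs $J=\mathrm{poly}_\varepsilon$ epochs. In each it plans by Lemma 9 and then executes $I=\lfloor(1-\eta/2)T/(J(H+1))\rfloor$ blocks.

For an $h$-cell $U\subset\mathcal S$, put $b(U)=\int_{U\times\mathcal A}\hat c$. Let $X_j(U)$ be the number of sampling steps in $U$ during the blocks of epoch $j$, divided by $I(H+1)b(U)$. Epoch $j$ uses
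$$
y_j(U)\propto\exp\Bigl(-\xi\sum_{i<j}X_i(U)\Bigr),\qquad r_j:=\sum_U\frac{y_j(U)}{b(U)}\mathbf 1_U,
$$
where $y_j$ is a probability vector and $\xi=\frac{\varepsilon}{2B}\sqrt{8\log(h^{-n})/J}$. Playing online weights against a planner to obtain coverage follows Al-Marjani et al. (2023). Appendix G completes the proof of Theorem 3.

## 6 Conclusion

We have determined the minimax rate of active model estimation in smooth continuous MDPs, and the resolutions at which the optimal allocation can be matched. Learning to navigate can change the exponent of the error, even when some stationary policy covers the whole space almost uniformly.

Several limitations remain. The algorithms take the class parameters as input, and we have not optimized the logarithmic factors or the polynomial dependence on $B,D,L$. The exact constant concerns $M_T(h)$ and not the risk $R_T$. Assumption 1 excludes deterministic dynamics and degenerate noise.

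### Generative AI Use

This manuscript, including its proofs, was produced by an AI system.

## References

- A. Al-Marjani, A. Tirinzoni, E. Kaufmann. Active coverage for PAC reinforcement learning. *COLT*, 2023.
- D. Berry, R. Chen, A. Zame, D. Heath, L. Shepp. Bandit problems with infinitely many arms. *Ann. Statist.*, 1997.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
- X. Gu, U. Mitra, T. Javidi. $\kappa$-Explorer: Minimax active model estimation in MDPs. arXiv:2602.20404, 2026a.
- X. Gu, U. Mitra, T. Javidi. Bayesian $\kappa$-Explorer for minimax model estimation in MDPs. arXiv:2611.25160, 2026b.
- H. Hu, D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.
- K. Jetter, J. Stöckler, J. Ward. Error estimates for scattered data interpolation on spheres. *Math. Comp.*, 1999.
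- S. Kakade, M. Kearns, J. Langford. Exploration in metric state spaces. *ICML*, 2003.
- M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. *Mach. Learn.*, 2002.
- H. Mania, M. Jordan, B. Recht. Active learning for nonlinear system identification with guarantees. *JMLR*, 2022.
- D. Maran, A. Metelli, M. Papini, M. Restelli. Local linearity: the key for no-regret reinforcement learning in continuous MDPs. *NeurIPS*, 2024.
- R. Ortner, D. Ryabko. Online regret bounds for undiscounted continuous reinforcement learning. *NeurIPS*, 2012.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- H. Robbins. A sequential decision problem with a finite memory. *PNAS*, 1956.
- C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.
- B. Sukhija, L. Treven, C. Sancaktar, S. Blaes, S. Coros, A. Krause. Optimistic active exploration of dynamical systems. *NeurIPS*, 2023.
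- J. Tarbouriech, S. Shekhar, M. Pirotta, M. Ghavamzadeh, A. Lazaric. Active model estimation in Markov decision processes. *UAI*, 2020.
- J. Tarbouriech, M. Pirotta, M. Valko, A. Lazaric. A provably efficient sample collection strategy for reinforcement learning. *NeurIPS*, 2021.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- A. Wagenmaker, K. Jamieson. Active learning for identification of linear dynamical systems. *COLT*, 2020.
- I. Ziemann, H. Sandberg, N. Matni. Single trajectory nonparametric learning of nonlinear dynamics. *COLT*, 2022.

## Appendix A. Regularity and the Last Step

We use four standard results.

- **Chernoff.** A sum of $N$ indicators, each with conditional success probability at least $p$, is at least $Np/2$ except with probability $e^{-Np/8}$.
- **Freedman (1975).** A centered martingale with increments bounded by $b$ and total conditional variance at most $v$ has absolute value at most $\sqrt{2v\iota}+b\iota$, except with probability $2e^{-\iota}$.
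- **Pinelis (1994).** A centered Hilbert-valued martingale with $N$ increments of norm at most $b$ has norm at most $b\sqrt{2N\iota}$, except with probability $2e^{-\iota}$.
- **Exponential weights** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With $N$ experts, $J$ rounds, losses in $[0,b]$ and rate $b^{-1}\sqrt{8\log N/J}$, the regret is at most $b\sqrt{J\log N/2}$.

Under the budget conditions, each proof excludes $O(T^3)$ events, each of probability at most $2e^{-\iota}$. "With high probability" means outside these events. Their total probability is at most $1/T$, since the budget conditions let us assume that $T$ exceeds any fixed constant.

**Proof of Lemma 4.** Let $\|z-z'\|\le\rho\le1$, and take a cube in $\mathcal Z$ of side $\rho$ containing both points. Let $\Pi$ be the polynomial of Assumption 2 at $z$, scaled for $f$. Then $\Pi(z)=Pf(z)$. On the cube,
$$
|\Pi|\le\Gamma:=\sup|Pf|+L\|f\|_{q'}\rho^\beta .
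$$
Norms on polynomials of bounded degree are equivalent, so rescaling gives $|\Pi(z)-\Pi(z')|\le c\,\Gamma\|z-z'\|/\rho$. Also $|Pf(z')-\Pi(z')|\le\Gamma(\|z-z'\|/\rho)^\beta$. Hence
$$
|Pf(z)-Pf(z')|\le c_0\,\Gamma\,(\|z-z'\|/\rho)^\alpha .
$$
For (a), take $\rho=1$, so that $\Gamma\le(1+L)\|f\|_\infty$. For (b), the triangle inequality over cells gives $\|f\|_{q'}\le h^{-n/q}\|f\|_1$. Taking $\rho=h^\lambda$ gives $\Gamma\le(B+L)\|f\|_1$. ∎

**Proof of Lemma 5.** The function $v(s)=\max_aP(E\mid s,a)$ is continuous and at most $B|E|$. Run the policy of Assumption 3 from a minimizer of $v$. Then $\mathbb P(\tau_E=1)\le\int v$. For $t\ge1$, Assumption 1 gives
$$
\mathbb P(\tau_E=t+1)\le\mathbb E\bigl[\mathbf 1\{\tau_E>t-1\}\,v(s_t)\bigr]\le B\,\mathbb P(\tau_E>t-1)\int v .
$$
Summing yields $1\le(1+BD/|E|)\int v$. Therefore
$$
2\zeta|E|\le\int v\le\zeta|E|+B|E|\,|W_E| ,
$$
which proves the claim. ∎

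## Appendix B. Simulated Restarts

**Proof of Lemma 6.** Let $\rho$ be the largest mesh with $L'\rho^\alpha\le\zeta\gamma/2$. Put
$$
H_0=\lceil2D\rho^{-n}\rceil,\qquad \gamma_1=\frac1{16BH_0},\qquad H_1=\lceil2D/\gamma_1\rceil,\qquad e_0=\frac1{16H_1}.
$$
Let $\rho'\le\rho$ be the largest mesh with $L'(\rho')^\alpha\le e_0/2$.

*Step 1: a coarse model.* Call a $\rho'$-cell $Q\subset\mathcal Z$ *known* after $m_1=\mathrm{poly}_\gamma$ visits. Use those visits to estimate the law of the next $\rho'$-cell. Apply the martingale bound to each successor cell, and Lemma 4(a) within $Q$. With high probability, every such estimate is within $e_0$ in total variation of the true next-cell law at every $z\in Q$.

Let $X$ be the union of the state cells that still have an unknown action cell. Consider a target that is a union of $\rho'$-cells containing $X$. Dynamic programming in the estimated model gives the maximal probability $\widehat V_j$ of being in the target within $j$ steps, and a greedy policy. That policy draws its action uniformly from the selected action cell.

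Outside the target, each backup has error at most $e_0$. By induction, the true optimal probability is at most $\widehat V_j+je_0$, and the greedy policy achieves at least $\widehat V_j-je_0$. For $j\le H_1$, it is thus within $1/8$ of optimal.

*Step 2: the pilot.* While $|X|\ge\gamma_1$, run the greedy policy for target $X$ and horizon $H_1$. On arrival, play an action from an unknown cell. By Assumption 3 and Markov's inequality, the optimal arrival probability is at least $1/2$. Each attempt therefore succeeds with conditional probability at least $3/8$. There can be at most $m_1(\rho')^{-d}$ successes. With high probability, the pilot ends after $\mathrm{poly}_\gamma$ steps with $|X|<\gamma_1$. We then freeze the model.

*Step 3: a macro-step.* Choose a $\rho$-cell $G\subset\mathcal S$ uniformly, and take one uniform action. Run the greedy policy for target $G\cup X$ until it arrives or $H_0$ steps pass. Finish with one more uniform action.

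The greedy policy arrives with probability at least $3/8$. By Assumption 1, it meets $X$ with probability at most $(H_0+1)B\gamma_1\le1/8$. So it stops in $G$ with probability at least $1/4$. From any start, the last state–action pair therefore lies in any given $\rho$-cell of $\mathcal Z$ with probability at least $\rho^d/4$.

Let $\mathcal K$ be the Markov kernel of the macro-step. If $|W|\ge\gamma$, Lemma 5 gives a point $z$ with $P(W\mid z)\ge\zeta\gamma$. By Lemma 4(a), $P(W\mid\cdot)\ge\zeta\gamma/2$ on the $\rho$-cell of $z$. Hence
$$
\mathcal K(s,W)\ge\theta:=\rho^d\zeta\gamma/8\qquad\text{for all }s. \tag{4}
$$

*Step 4: mixing.* Fix one $\rho$-cell of $\mathcal Z$. Every $\mathcal K(s,\cdot)$ dominates $\rho^d/4$ times a mixture of transition laws from that cell. Any two such mixtures are within $L'\rho^\alpha\le1/2$ in total variation. Thus $\mathcal K$ contracts total variation by the factor $1-\rho^d/8$, and it has a unique invariant law $\nu$.

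Let $\mathsf{Restart}$ consist of $\lceil8\iota\rho^{-d}\rceil$ macro-steps. Contraction gives (a), and integrating (4) against $\nu$ gives (b). ∎

## Appendix C. Persistent Search

**Proof of Lemma 7.** Condition on the history before the round. Call a state $w$-cell $i$ *good* if it is heavy and there is an action cell $j(i)$ with $P(E\mid\cdot)\ge\zeta|E|/2$ on $i\times j(i)$.

By Lemma 4(b) with $f=\mathbf 1_E$, every cell meeting $W_E$ has such an action cell. Lemma 5 gives $|W_E|\ge2\gamma$, and the cells that are not heavy have volume less than $\gamma$. So at least $\gamma S$ cells are good.

*Case $mA\le S$.* Here $\Phi\ge mA$ and the actions are independent and uniform. Each trial hits with probability at least $\gamma\theta\zeta|E|/(2A)$. The mean number of hits is at least $192\iota^3m$, and the Chernoff bound applies.

*Case $mA>S$.* Here $\Phi\ge\sqrt{mSA}\ge S$. Put $K=\lfloor\theta N/(4S\ell)\rfloor$. Since $\ell\le3\iota/(\zeta|E|)$, the quantity inside the floor is at least $32\iota^2\Phi/(\gamma S)\ge1$. Hence
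$$
SK\ge16\iota^2\Phi/\gamma. \tag{5}
$$
Draw each cell's sequence of actions in advance. Call a good cell $i$ *lucky* if one of its first $K$ actions lies in $j(i)$. The following three events hold with high probability.

1. *Every good cell starts at least $2K\ell$ trials.* The mean number is at least $\theta N/S\ge4K\ell\ge8\iota$.

2. *No good cell $i$ discards an action in $j(i)$.* From any given trial, $\ell$ consecutive uses of such an action all miss with probability at most $(1-\zeta|E|/2)^\ell\le e^{-\iota}$.

3. *At least $\frac{\gamma S}{4}\min\{1,K/A\}$ cells are lucky.* Good cells are lucky independently, each with probability $1-(1-1/A)^K\ge\frac12\min\{1,K/A\}$. If $K\ge\iota A$, each is unlucky with probability at most $e^{-\iota}$. Otherwise the mean number of lucky cells is at least $\gamma SK/(2\iota A)$. This is at least $8\iota$, by (5) and $\Phi\ge A$, so the Chernoff bound applies.

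On these events, a lucky cell redraws its action at most $K-1$ times. Split its first $2K\ell$ trials into $2K$ groups of length $\ell$. A group without a hit contains a redraw, so at least $K$ groups contain a hit. The total number of hits is therefore at least
$$
\frac\gamma4\min\Bigl\{SK,\ \frac{(SK)^2}{SA}\Bigr\}\ge m,
$$
by (5), $\Phi\ge m$ and $\Phi^2\ge mSA$. ∎

## Appendix D. The Hidden Cell

**Membership in $\mathcal P$.** We treat the kernels (2) together with perturbations needed for Theorem 1. Since $\varphi$ is not almost everywhere constant, the same is true outside $[0,h_0]^n$ for some $h_0\in(0,1/4]$. So there is a function $\chi$, vanishing on this cube, with
$$
|\chi|\le1,\qquad \int\chi=0,\qquad \int\chi\varphi\ne0 .
$$
For $h\le h_0$ and an $h$-cell $Q\subset U\times\mathcal A$, put
$$
p_{\mathbf j,Q}(s'\mid z):=p_{\mathbf j}(s'\mid z)+\delta\,\psi_Q(z)\chi(s'),\qquad \delta:=\frac{h^\beta}{2c_\psi}.
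$$
Off $U$, we have $p_{\mathbf j}\in[1,4/3]$ and $p_{\mathbf j,Q}\in[1/2,2]$. On $U$, both equal $g(z)\in[0,1]$. This proves Assumption 1.

In (2), $g(z)$ multiplies $\mathbf 1_U-\frac{u}{1-u}\mathbf 1_{U^c}$, whose $L^q$ norm is at most $3u^{1/q}$. By Hölder's inequality, Assumption 2 holds with constant at most $3c_\psi u^{1/q}w^{-\beta}+\delta c_\psi h^{-\beta}\le1$.

For Assumption 3, play the center of $j_i$ in cell $i$. Then $g=1$ on a set of states of volume at least $2^{-n}$. Since $u\le2^{-n-1}$, every step enters this set with probability at least $2^{-n-2}$. From there, the next state has density at least $1/2$ everywhere. Every two steps thus hit $E$ with probability at least $2^{-n-3}|E|$, so $D=2^{n+4}$ suffices.

Now mix this policy equally with uniform actions. The two-step density is at least $2^{-n-4}$, so a stationary occupancy exists and dominates $2^{-n-5}dz$. Hence $C^\star\le2^{n+5}$. For $h\le h_0$, the density is at least $1/2$ off $[0,h_0]^n$, so $c^\star\ge c>0$.

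**Proof of Lemma 8.** Each step enters $U$ with probability at most $u$, so $\mathbb EY\le x$. This proves everything when $g\equiv1$, where $S=A=1$ and $\Phi\le3m$.

Otherwise, let $\tau_i$ be the first $t$ with $s_{t-1}\in i$ and $s_t\in U$. Let $\mathbb P^{(i)}$ be the trajectory law when the bump in cell $i$ is deleted. This law does not depend on $j_i$. A path up to time $t$ with $\tau_i>t$ has no larger likelihood under $\mathbb P_{\mathbf j}$ than under $\mathbb P^{(i)}$. Therefore
$$
\mathbb P_{\mathbf j}(\tau_i=t+1)\le u\,\mathbb P^{(i)}(s_t\in i,\ a_t\in j_i).
$$
Averaging over $j_i$ turns the right side into $(u/A)\,\mathbb P^{(i)}(s_t\in i)$. For $t\ge1$ the last probability is at most $2/S$, and for $t=0$ these probabilities sum to one over $i$. Summing over $i$ and $t$ gives
$$
\mathbb P(Y\ge1)\le\sum_i\mathbb P(\tau_i\le T)\le\frac{2x}A. \tag{6}
$$
Given the history at $\tau_i$, the expected number of later entries into $U$ from $i$ is at most $u+2x/S$. Hence $\mathbb EY\le(2x/A)(2+2x/S)$, which is the first claim.

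For the second, put $\varrho=x/\Phi$. We may assume $\varrho\le1/3$. One of the three terms of $\Phi$ is at least $\Phi/3$, so one of the following cases holds.

- If $x\le3\varrho m$, then $\mathbb EY\le3\varrho m$.
- If $x\le3\varrho A$, then (6) gives $\mathbb E\min\{Y,m\}\le6\varrho m$.
- If $x\le3\varrho\min\{mA,\sqrt{mSA}\}$, the first claim gives $\mathbb EY\le12\varrho m+36\varrho^2m\le24\varrho m$.

Finally, for a fixed Markov policy and $t\ge1$,
$$
\mathbb P_{\mathbf j}(s_{t+1}\in U)\le2u\sum_i\int_i\pi_t(j_i\mid s)\,ds .
$$
Its average over $\mathbf j$ is $2u/A$. At $t=0$ the average probability is at most $u/A$. Summing over $t$ proves the last claim. ∎

## Appendix E. Proofs of Theorems 1 and 2

**Proof of Theorem 2.** Let $m_U$ be the number of actions left in the list of $U$, and define
$$
\Psi:=\sum_{U:\,m_U>0}\Bigl(1+\frac{m_U}m\Bigr).
$$
At the start of every round, $1\le\Psi\le2|E|h^{-n}$. A round with $m$ hits either finishes a cell or records $m$ transitions. In both cases $\Psi$ falls by at least one.

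By Lemma 7, with high probability there are at most $2h^{-n}$ rounds, and the $j$th round from the end has $|E|\ge jh^n/2$. The total number of trials is at most
$$
\sum_{j\le2h^{-n}}\frac{4\Lambda\Phi}{jh^n}\le\mathrm{poly}\cdot\mathcal T(h,m).
$$
The pilot and each trial take $\mathrm{poly}$ steps, which proves the upper bound.

For the converse, Lemma 8 gives $\mathbb P(Y\ge m)\le24Th^n/\Phi$. This is at most $1/2$ when $T\le c\,\mathcal T(h,m)$, so the same bound holds for some fixed $\mathbf j$. ∎

For $m\asymp h^{-\omega}$, the definition of $\Delta$ gives
$$
\mathcal T(h,m)\asymp h^{-(2\beta+d+\Delta)}. \tag{7}
$$

**Proof of Theorem 1(a).** Take the smallest mesh $h$ for which the budget condition of Theorem 2 holds with $m=m_0h^{-k}$. By (7), $h\le\mathrm{poly}\cdot T^{-1/(2\beta+d+\Delta)}$.

We construct the weights by the norming-set method (Jetter et al., 1999). Choose a power of two $R=R(\beta,d)$ with this property: when a cube is cut into $R^d$ equal subcubes, each polynomial of degree less than $\beta$ oscillates on every subcube by at most half its sup norm on the cube. If no admissible $h$ exists, or if $Rh>1$, then $T\le\mathrm{poly}$ and $\widehat F_T=0$ suffices.

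Let $Q^+$ be the $Rh$-cell containing $z$. Write $\langle f\rangle_Q$ for the average of $f$ over the recorded pairs in the $h$-cell $Q$. For polynomials of degree less than $\beta$,
$$
\sup_{Q^+}|\Pi|\le2\max_{Q\subset Q^+}|\langle\Pi\rangle_Q| .
$$
By the Hahn–Banach theorem, there are weights with $\sum_Q|v_Q|\le2$ and $\sum_Qv_Q\langle\Pi\rangle_Q=\Pi(z)$ for all such $\Pi$. Take those of least Euclidean norm, and set $\widehat F_T(z)=\sum_Qv_QY_Q$.

Apply Assumption 2 at $z$ to the inner product of $\varphi$ with each unit vector. This gives
$$
\|\widehat F_T(z)-F(z)\|\le2L(Rh)^\beta+2\max_Q\|Y_Q-\langle F\rangle_Q\| .
$$
The decision to record a transition precedes its outcome. Pinelis's inequality therefore bounds the maximum by $\sqrt{8\iota/m_0}\le\sqrt{8\iota}\,h^\beta$ with high probability. If collection does not finish, output zero. The squared error is always at most $9$, so the exceptional events contribute $O(1/T)$. ∎

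**Proof of Theorem 1(b).** Put $m=\lceil h^{-\omega}\rceil$. By (7), we can choose $h\le h_0$ with $h\asymp T^{-1/(2\beta+d+\Delta)}$ and $24x/\Phi\le1/8$. Lemma 8 gives a $\mathbf j$ with
$$
\mathbb E_{\mathbf j}\min\{Y,m\}\le m/8. \tag{8}
$$
Stop the trajectory at its $m$th visit to $U$ or at time $T$, whichever comes first. There are $h^{-k}$ cells $Q\subset U\times\mathcal A$. For one of them, the expected number of transitions from $Q$ before stopping is at most $mh^k/8$.

The kernels $p_{\mathbf j}$ and $p_{\mathbf j,Q}$ differ only on $Q$. There, their KL divergence is at most their $\chi^2$ divergence, which is at most $2\delta^2$. By the chain rule, the stopped trajectories have KL divergence at most $2\delta^2mh^k/8\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

By (8), $\mathbb P_{\mathbf j}(Y\ge m)\le1/8$. So the full trajectories are within $3/8$ in total variation. At the center of $Q$, the two targets differ by $\delta\|\int\chi\varphi\|$. Le Cam's two-point argument (Tsybakov, 2009) shows that, under one of the two kernels, the error is at least half this distance with probability at least $1/4$. Hence $R_T\ge c\,h^{2\beta}$ for that kernel. ∎

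**Proof of Theorem 1(c).** For fixed Markov policies, Lemma 8 gives (8) whenever $2Th^n/A\le m/8$. This allows $h\asymp T^{-1/(2\beta+d+\lambda k)}$, and the preceding argument applies.

For the upper bound, fix an $h$-cell $Q\subset U\times\mathcal A$, where $U$ is now any state $h$-cell. Take a macro-step built from a successful pilot, followed by two uniform actions. By (4), the macro-step ends in $W_U$ with probability at least $\theta$. By Lemma 4(b), this policy visits $Q$ within $H_0+4$ steps with probability at least $\theta\zeta h^d/(2A)$.

Its likelihood ratio against uniform actions is at most $(\rho')^{-kH_0}$. The numbers $\theta,\rho',H_0$ do not depend on $T$ or $P$. From any state, uniform actions therefore visit $Q$ within $H_0+4$ steps with probability $\Omega(h^{d+\lambda k})$.

For $h\asymp T^{-1/(2\beta+d+\lambda k)}$ and large $T$, the Chernoff bound gives every cell $\Omega(h^{-2\beta})$ samples with high probability. The estimator of part (a) then has squared error $O(h^{2\beta}\log T)$. ∎

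## Appendix F. Planning with Unbounded Rewards

**Proof of Lemma 9.** Since $\hat c\ge\varepsilon$, we have $\|r\|_1\le1/\varepsilon$ and $r\le h^{-n}/\varepsilon$. By Assumption 1, the expected reward at the next step is at most $B/\varepsilon$, whatever the history.

*Step 1: a good policy exists.* Put $\eta_1=\varepsilon\eta/(2B)$. Let $\rho$ be the largest mesh with $L'\rho^\alpha\le\eta_1$, and set $H=\lceil(D\rho^{-n}+3)/\eta_1\rceil$.

Let $\mu_{\mathcal S}$ be the state density of $\mu$. Define a stationary policy that samples at $s$ with probability $\vartheta\int\hat c(s,a)\,da/\mu_{\mathcal S}(s)$. Otherwise it steers according to the conditional action law of $\mu-\vartheta\hat c\,dz$. This policy preserves $\mu$ and earns $\vartheta$ per step in stationarity.

Draw $(s^\circ,a^\circ)\sim\mu$. After the fixed initial action, travel to the $\rho$-cell of $s^\circ$, arriving at a time $\tau$ with $\mathbb E\tau\le1+D\rho^{-n}$. Play $a^\circ$, and then follow the stationary policy forever.

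By Lemma 4(a), $z_{\tau+j}$ has law within $\eta_1$ of $\mu$ for every $j\ge1$. For $j\ge2$, the density of $s_{\tau+j}$ is therefore at least $\mu_{\mathcal S}-B\eta_1$. The expected reward at that time is at least $\vartheta-B\eta_1\|r\|_1\ge\vartheta-\eta/2$.

Sum over $j=2,\dots,H+2$, and subtract the rewards at times $H+1,\dots,\tau+H+2$. Membership in this last range is predictable, so those rewards have expectation at most $(\mathbb E\tau+2)B/\varepsilon\le H\eta/2$. The expected block reward is thus at least $(H+1)(\vartheta-\eta)$.

*Step 2: fitted value iteration.* Put $G=HB/\varepsilon$, and use $\mathsf{Restart}$ with $\gamma=\eta/(4GB)$. In this proof, let $w$ be the largest mesh with $L'(1/\varepsilon+G)(w/h^\lambda)^\alpha\le\eta/8$. Set $\widehat Q_H=0$. For $t=H,\dots,1$, define
$$
\widehat V_t(s)=\max\Bigl\{r(s)+\int\widehat Q_t(s,a)\sigma(a\mid s)\,da,\ \ \max_a\widehat Q_t(s,a)\Bigr\}.
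$$
To form $\widehat Q_{t-1}$, run fresh trials, each a restart followed by a uniform action. On each $w$-cell of $\mathcal Z$, average $\widehat V_t(s')$ over the first $m_2$ trials in the cell, and clip to $[0,(H-t+1)B/\varepsilon]$. Use zero if the cell has fewer than $m_2$ trials. The function $P\widehat V_t$ takes values in the same interval, so clipping cannot increase the error.

We have $0\le\widehat V_t-r\le G$. Apply Lemma 4(b) to $r$ and Lemma 4(a) to $\widehat V_t-r$. This shows that $P\widehat V_t$ oscillates by at most $\eta/8$ on each $w$-cell.

The averaged values lie in $[0,h^{-n}/\varepsilon+G]$ and have mean at most $G$. Their variance is therefore at most $G(h^{-n}/\varepsilon+G)$. By Freedman's inequality, $m_2=\mathrm{poly}_\varepsilon\cdot h^{-n}$ makes the sampling error at most $\eta/8$.

Each $w$-cell over a heavy state cell has probability at least $\theta w^d$ per trial. So $\mathrm{poly}_\varepsilon\cdot h^{-n-\lambda d}$ trials fill all these cells with high probability. Then $|\widehat Q_{t-1}-P\widehat V_t|$ is at most $\eta/4$ over heavy cells, and at most $G$ elsewhere.

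*Step 3: the greedy policy.* Under any policy, the conditional expectation of the reward at time $t$ plus $\widehat Q_t(z_t)$ is at most $\widehat V_t(s_t)$. Telescoping gives
$$
\mathbb E[\text{block reward}]\le\mathbb E\widehat V_1(s_1)+\sum_{t=1}^{H-1}\mathbb E\bigl[P\widehat V_{t+1}(z_t)-\widehat Q_t(z_t)\bigr],
$$
with equality for the greedy policy. The first term does not depend on the policy.

For $t\ge1$, the state $s_t$ lies outside the heavy cells with probability at most $B\gamma$. Each summand thus has absolute value at most $\eta/4+GB\gamma=\eta/2$. The greedy policy is therefore within $H\eta$ of the policy from Step 1. ∎

## Appendix G. Proof of Theorem 3

**Part (a).** Run Algorithm 1 at a mesh $h_1=1/\mathrm{poly}_\varepsilon$, with $\mathrm{poly}_\varepsilon$ samples per cell of $\mathcal Z$. This takes $\mathrm{poly}_\varepsilon$ steps. By Lemma 4(a) and Pinelis's inequality, the cell averages of $\varphi$ and $\|\varphi\|^2$ estimate $c^\star$ uniformly within $\varepsilon\eta/2$. Adding $\varepsilon\eta/2$ and truncating at one gives (3).

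Refining the mesh cannot decrease $M_T$. We may therefore replace $h$ by $\min\{h,h_1\}$, which affects only the factor $\mathrm{poly}_\varepsilon$ in the budget condition. Then $\hat c$ is constant on $h$-cells.

Take $J=\lceil 2B^2\iota/(\varepsilon\eta)^2\rceil$. The pilots and all $J$ planning phases use $\mathrm{poly}_\varepsilon\cdot h^{-n-\lambda d}\le\eta T/2$ steps. The blocks therefore fit within the budget, and they last $T':=IJ(H+1)\ge(1-\eta)T$ steps.

Define $\overline X_j(U)$ like $X_j(U)$, but replace each block's count by its conditional mean at the start of the block. Assumption 1 and Lemma 9 give
$$
\overline X_j(U)\le B/\varepsilon,\qquad \sum_Uy_j(U)\overline X_j(U)\ge\vartheta-2\eta .
$$
A block's count lies in $[0,H]$ and has conditional variance at most $H^2Bh^n$. Since $I\ge\mathrm{poly}_\varepsilon\cdot h^{-n}$, Freedman's inequality gives $|X_j(U)-\overline X_j(U)|\le\eta$ for all $j$ and $U$, with high probability. In particular, $X_j(U)\in[0,2B/\varepsilon]$.

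The regret bound for exponential weights now yields
$$
\min_U\frac1J\sum_jX_j(U)\ge\frac1J\sum_j\sum_Uy_j(U)X_j(U)-\eta\ge\vartheta-4\eta .
$$
So each $U$ has at least $T'(\vartheta-4\eta)b(U)$ sampling steps.

Draw the sampling actions for each $U$ in advance, independently from $\sigma(\cdot\mid U)$. Consider the first $\lceil T'(\vartheta-4\eta)b(U)\rceil$ of them. The mean number falling in a cell $Q\subset U\times\mathcal A$ is at least $T'(\vartheta-4\eta)\int_Q\hat c$. Because $T\ge\mathrm{poly}_\varepsilon\cdot h^{-d}$, each count is at least $1-\eta$ times its mean with high probability. Using (3) and $\vartheta\ge\varepsilon/2$, we obtain
$$
M_T(h)\le\frac{(1+\eta)^2}{(1-\eta)^2(1-8\eta/\varepsilon)}\cdot\frac{C^\star}T\le(1+\varepsilon)\frac{C^\star}T .
$$

**Part (b).** Place the runs for all $T$ on one probability space, and let $\widehat\mu_T=N_T(\cdot)/T$. For continuous $f$ on $\mathcal S$, martingale concentration and the Borel–Cantelli lemma give
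$$
\int\bigl(f(s)-Pf(z)\bigr)\,\widehat\mu_T(dz)\to0\quad\text{almost surely}.
$$
The function $Pf$ is continuous by Lemma 4. Applying this to a countable dense set of $f$ shows that, almost surely, every weak limit point of $\widehat\mu_T$ lies in $\mathcal D^{(P)}$.

Suppose $M_T(h_T)\le C/T$ infinitely often, and take a weak limit $\mu$ along those $T$. Since $h_T\to0$, the inequalities $C\widehat\mu_T(Q)\ge\int_Qc^\star$ imply $C\int f\,d\mu\ge\int fc^\star$ for every continuous $f\ge0$ on $\mathcal Z$. Thus $C\ge C^\star$, a contradiction. The event therefore occurs only finitely often almost surely, and its probability tends to zero.

**Part (c).** The hypothesis forces $h_T\to0$. Use the kernels (2), whose bounds on $c^\star$ and $C^\star$ were checked in Appendix D. If $T<h_T^{-d}$, some cell is unvisited and $M_T(h_T)=\infty$.

Along the remaining values of $T$, the hypothesis gives $T=o(h_T^{-n-\lambda d})$ and forces $\lambda>0$. Hence $A\to\infty$ and $SA/x\to\infty$. By Lemma 8 and Markov's inequality, there is a $\mathbf j$ for which $Y\le(8x/A)(1+x/S)$ with probability at least $1/2$. On this event, summing over the cells in $U\times\mathcal A$ gives
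$$
T\,M_T(h_T)\ge\frac{c\,x}{Y}\ge\frac c{16}\min\Bigl\{A,\frac{SA}x\Bigr\}\to\infty. \qquad\blacksquare
$$
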